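\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\nrm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Admissibility-Preserving Tracking for Block Strict-Feedback Systems Under Compatible Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the tracking theorem of Kumar, Gopikannan, Kumar, and Sinha for \emph{Admissibility-Preserving Control} (APC) of block strict-feedback systems. The theorem assumes a known smooth plant with uniformly invertible gains, a regular reference inside regular state envelopes, and actuator bounds that neither vanish nor contract too fast. It states that a solution starting in an APC-compatible Lyapunov sublevel set exists for all time, respects the moving constraints, and tracks exponentially with bounded signals. We observe that, over a finite horizon, such a sublevel set corresponds to a compact set of admissible states and inputs. Global existence and both constraints then follow together from the Lyapunov identity, without estimating the distance to any boundary and without an invariance theorem for the input realization. No hypothesis is added and no constant is changed. We also show that compatibility keeps the envelope widths away from zero, which the original argument uses without proof.
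\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{ctuators} lose authority and safe operating ranges shift while a plant is running, so a tracking controller often has to respect limits that move. For fixed input limits, the classical remedies are feedback laws that are bounded by design \cite{teel} and anti-windup compensation \cite{aw}. Limits on the states are commonly enforced by laws that become singular at the boundary of the admissible set. For such a law, the central task of the analysis is to show that the solution never reaches a point where the law is undefined.

Barrier Lyapunov functions accomplish this by diverging at the boundary \cite{tee}, and a recent smooth asymmetric version gives exponential tracking under an output constraint \cite{rayabagi}. Sublevel sets lying in the region where a singular backstepping law is defined were studied in \cite{likrstic}. When intermediate states are constrained, however, barrier designs place feasibility conditions on the virtual controls. The authors in \cite{zhao} avoided these conditions by transforming the states and using dynamic surface control.

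Along related lines, funnel control uses a gain that grows near the boundary \cite{funnel}, and prescribed-performance control maps the admissible error interval onto the real line \cite{ppc}. In \cite{liang}, the error is the difference between the barrier transforms of a rate and of its command, and the mean value theorem relates it to the physical error.

Admissibility-Preserving Control (APC) originates in \cite{apc0}. It produces the plant input by a differential equation, the admissibility-preserving input realization (APIR). Kumar, Gopikannan, Kumar, and Sinha \cite{source} extended APC to moving actuator and full state constraints. Their main result \cite[Th.~4]{source} gives constraint satisfaction and exponential tracking from any Lyapunov sublevel set that passes a test called APC compatibility. Theirs is the only proof of this result that we know.

However, three features of that proof call for another look. First, global existence is obtained by an exit-time argument with separate boundary margins for the virtual controls, the states, and the input. The last margin requires an invariance theorem for the APIR. Second, the barrier coordinate is analyzed through an explicit quotient with a removable singularity, and the tracking bound is derived separately. Third, the proof treats the envelope widths as bounded below uniformly in time, although they are only assumed positive. Our contributions, under the assumptions of \cite{source}, are as follows.

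\begin{itemize}
\item Global existence and both constraints are obtained from one fact: the continuous image of a compact set is compact. The exit time, the three margins, and the APIR theorem drop out of this part of the proof.
\item The barrier coordinate is written as an increment of a single function. One integral then gives both the regularity of the law and the constant in the tracking bound.
\item Compatibility is shown to imply a uniform lower bound on the envelope widths. This is needed only to bound the internal coefficients of the controller.
\end{itemize}

The controller, the compatibility test, the Lyapunov identity, the slope bound in \eqref{eq:slope}, and the normalization of the input by its bound are due to \cite{source}. The cancellation of cross terms is standard backstepping \cite{kkk}, and continuation from a compact set is classical \cite{hartman}. The integral in \eqref{eq:kappa} is Hadamard's form of the mean value theorem; compare \cite{liang}.

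\section{Problem Formulation}\label{sec:problem}
The Euclidean and maximum norms are $\nrm{\cdot}$ and $\nrm{\cdot}_{\infty}$, and $\sigma_{\min}$ is the least singular value. Inequalities, products, quotients, and scalar functions act on vectors componentwise. The index $l$ labels components.

Consider the plant
\begin{equation}\label{eq:plant}
\dot{x}_{i}=f_{i}(x_{1:i})+G_{i}(x_{1:i})x_{i+1},\quad i=1,\ldots,n,
\end{equation}
where $x_{i}\in\mathbb{R}^{m}$, $x_{1:i}\coloneqq(x_{1},\ldots,x_{i})$, the state is $x\coloneqq x_{1:n}$, the input is $x_{n+1}\coloneqq u\in\mathbb{R}^{m}$, and the output is $x_{1}$. The admissible sets are the open boxes
\begin{align*}
\mathbb{X}_{i}(t)&\coloneqq\{v\mid\underline{x}_{i}(t)<v<\overline{x}_{i}(t)\},\\
\mathbb{U}(t)&\coloneqq\{v\mid u_{\min}(t)<v<u_{\max}(t)\}.
\end{align*}
The following assumptions, and Assumption~\ref{ass:act} below, are those of \cite{source}.

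\begin{assumption}[Plant]\label{ass:model}
The maps $f_{i}$ and $G_{i}$ are known and smooth on $\mathbb{R}^{im}$, and $\sigma_{\min}(G_{i})\geq\underline{g}_{i}$ for constants $\underline{g}_{i}>0$.
\end{assumption}

\begin{assumption}[Reference]\label{ass:ref}
The reference $y_{d}$ is of class $C^{n+1}$ with bounded derivatives, and $\underline{x}_{1}+\varepsilon_{y}\leq y_{d}\leq\overline{x}_{1}-\varepsilon_{y}$ on $[0,\infty)$ for some $\varepsilon_{y}>0$.
\end{assumption}

\begin{assumption}[Envelopes]\label{ass:env}
The functions $\underline{x}_{i}$ and $\overline{x}_{i}$ are of class $C^{n+2-i}$ and are bounded together with their derivatives up to that order. The width $\omega_{i}\coloneqq\overline{x}_{i}-\underline{x}_{i}$ is positive at each $t\geq0$.
\end{assumption}

Note that Assumption~\ref{ass:env} by itself allows a width such as $\omega_{2}(t)=e^{-t}$.

\begin{problem}[Constrained tracking]\label{prob:1}
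Show that, from compatible initial data, the APC law keeps $x_{i}(t)\in\mathbb{X}_{i}(t)$ and $u(t)\in\mathbb{U}(t)$ for all $t\geq0$, keeps the closed-loop signals bounded, and drives $x_{1}-y_{d}$ to zero exponentially.
\end{problem}

\section{The Time-Varying APC Law and Its Analysis}\label{sec:main}
We first recall the input realization and the control law of \cite{source}. We then state the compatibility condition and solve Problem~\ref{prob:1}. The internal coefficients of the law are treated last.

\subsection{Input Realization under Moving Bounds}
Fix $p_{1},p_{2}>0$ and an even integer $\gamma\geq2$. The APIR converts a command $u_{c}$ into the plant input through
\begin{equation}\label{eq:apir}
\dot{u}=\mathcal{G}u_{c}-p_{1}p_{2}u,\quad
\mathcal{G}\coloneqq p_{1}\diag\bigl(1-(u_{l}/b_{l})^{\gamma}\bigr),
\end{equation}
where $b_{l}=u_{\max,l}(t)$ if $u_{l}>0$ and $b_{l}=u_{\min,l}(t)$ otherwise.

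\begin{assumption}[Actuator bounds]\label{ass:act}
The actuator bounds are of class $C^{1}$. There are constants $\underline{u}_{\max},\underline{u}_{\min}>0$ and $\varepsilon_{0}\in(0,p_{1}p_{2})$ such that, on $[0,\infty)$, one has $u_{\max}\geq\underline{u}_{\max}$, $u_{\min}\leq-\underline{u}_{\min}$, and $p_{1}p_{2}+\dot{b}/b\geq\varepsilon_{0}$ for every component $b$ of $u_{\max}$ or $u_{\min}$.
\end{assumption}

For $u\in\mathbb{U}(t)$, the diagonal entries of $\mathcal{G}$ lie in $(0,p_{1}]$. Given a command bound $\xi>0$, put $K_{\max}\coloneqq p_{1}\xi/\underline{u}_{\max}$ and $K_{\min}\coloneqq p_{1}\xi/\underline{u}_{\min}$, and take any $s^{*},\zeta^{*}\in(0,1)$ with
\begin{equation}\label{eq:star}
\begin{aligned}
K_{\max}[1-(s^{*})^{\gamma}]&<\varepsilon_{0}s^{*},\\
K_{\min}[1-(\zeta^{*})^{\gamma}]&<\varepsilon_{0}\zeta^{*}.
\end{aligned}
\end{equation}
All values close enough to $1$ qualify. For $u(0)\in\mathbb{U}(0)$, the numbers
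\begin{equation}\label{eq:bar}
\begin{aligned}
\bar{s}&\coloneqq\max\{s^{*},\ \textstyle\max_{l}u_{l}(0)/u_{\max,l}(0)\},\\
\bar{\zeta}&\coloneqq\max\{\zeta^{*},\ \textstyle\max_{l}u_{l}(0)/u_{\min,l}(0)\}
\end{aligned}
\end{equation}
belong to $(0,1)$.

\subsection{Barrier Coordinates and the Control Law}
Suppressing the argument $t$, let
\begin{equation*}
L_{i}(v)\coloneqq\ln\frac{v-\underline{x}_{i}}{\overline{x}_{i}-v},\qquad
L_{i}^{-1}(w)=\underline{x}_{i}+\frac{\omega_{i}}{1+e^{-w}}.
\end{equation*}
Thus $L_{i}$ maps $\mathbb{X}_{i}(t)$ bijectively onto $\mathbb{R}^{m}$, with componentwise slope
\begin{equation}\label{eq:slope}
L_{i}'(v)=\frac{\omega_{i}}{(v-\underline{x}_{i})(\overline{x}_{i}-v)}\geq\frac{4}{\omega_{i}}.
\end{equation}
The virtual controls $\eta_{i}$ are defined recursively from $\eta_{0}\coloneqq y_{d}$. When $x_{i}$ and $\eta_{i-1}$ both lie in $\mathbb{X}_{i}(t)$, set
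\begin{equation}\label{eq:z}
\varphi_{i}\coloneqq x_{i}-\eta_{i-1},\qquad z_{i}\coloneqq L_{i}(x_{i})-L_{i}(\eta_{i-1}).
\end{equation}
In terms of $\alpha_{i}\coloneqq\eta_{i-1}-\underline{x}_{i}$ and $\beta_{i}\coloneqq\overline{x}_{i}-\eta_{i-1}$, this reads $z_{i}=\ln\frac{\beta_{i}(\alpha_{i}+\varphi_{i})}{\alpha_{i}(\beta_{i}-\varphi_{i})}$, which is the coordinate of \cite{source}. The chain rule gives
\begin{equation}\label{eq:zdot}
\dot{z}_{i}=Q_{i}\dot{\varphi}_{i}+\psi_{i},\qquad Q_{i}\coloneqq\diag\bigl(L_{i}'(x_{i})\bigr),
\end{equation}
where $\psi_{i}\coloneqq\dot{\alpha}_{i}\bigl(\frac{1}{\alpha_{i}+\varphi_{i}}-\frac{1}{\alpha_{i}}\bigr)+\dot{\beta}_{i}\bigl(\frac{1}{\beta_{i}}-\frac{1}{\beta_{i}-\varphi_{i}}\bigr)$. Applying the fundamental theorem of calculus to \eqref{eq:z}, we obtain $\varphi_{i}=R_{i}z_{i}$, where $R_{i}\coloneqq\diag(\kappa_{i})$ and
\begin{equation}\label{eq:kappa}
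0<\kappa_{i}\coloneqq\left(\int_{0}^{1}L_{i}'(\eta_{i-1}+s\varphi_{i})\,ds\right)^{-1}\leq\frac{\omega_{i}}{4}.
\end{equation}
Hence $\kappa_{i}$ is the ratio $\varphi_{i}/z_{i}$ of \cite{source}, in a form that is smooth also at $z_{i}=0$.

Choose gains $k_{1},\ldots,k_{n+1}>0$ and weights $\mu_{1},\ldots,\mu_{n}>0$. With $\chi_{0}\coloneqq0$, $\chi_{i}\coloneqq\mu_{i}G_{i}^{\top}Q_{i}z_{i}$, and $\varrho=\varphi_{n+1}\coloneqq u-\eta_{n}$, the APC law is
\begin{align}
\eta_{i}&=G_{i}^{-1}\bigl[\dot{\eta}_{i-1}-f_{i}-Q_{i}^{-1}(\psi_{i}+k_{i}z_{i}+\mu_{i}^{-1}R_{i}\chi_{i-1})\bigr],\label{eq:eta}\\
u_{c}&=\mathcal{G}^{-1}\bigl[p_{1}p_{2}u+\dot{\eta}_{n}-\chi_{n}-k_{n+1}\varrho\bigr],\label{eq:uc}
\end{align}
where $i=1,\ldots,n$ and dots denote derivatives along \eqref{eq:plant}. Its domain is
\begin{align*}
\mathcal{D}\coloneqq\{(x,u,t)\mid{}&t\geq0,\ u\in\mathbb{U}(t),\\
&x_{i},\eta_{i-1}\in\mathbb{X}_{i}(t)\text{ for }i=1,\ldots,n\},
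\end{align*}
with the conditions read in order of increasing $i$.

By induction, $\eta_{i}$ is a smooth function of $x_{1:i}$, of $y_{d},\ldots,y_{d}^{(i)}$, and of the bounds of $\mathbb{X}_{j}$, $j\leq i$, with their first $i+1-j$ derivatives. Therefore every $\eta_{i}$ is $C^{1}$ in $(x,t)$, and $\mathcal{D}$ is open relative to $\{t\geq0\}$. Moreover, the closed-loop vector field, in which $\mathcal{G}$ cancels, is continuous on $\mathcal{D}$ together with its Jacobian in $(x,u)$.

The only result we quote is the basic existence and extension theorem for such a field \cite[Ch.~II, Ths.~1.1 and~3.1]{hartman}: \emph{each point of $\mathcal{D}$ starts a unique maximal solution in $\mathcal{D}$, defined on some $[t_{0},T)$, and if $T<\infty$, then no compact subset of $\mathcal{D}$ contains its graph.}

\subsection{APC Compatibility and the Tracking Theorem}
Let $\mathbf{X}\coloneqq(z_{1},\ldots,z_{n},\varrho)$, and define
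\begin{equation*}
\mathcal{W}\coloneqq\frac12\sum_{i=1}^{n}\mu_{i}\nrm{z_{i}}^{2}+\frac12\nrm{\varrho}^{2},\qquad
\Omega_{c}\coloneqq\{\mathbf{X}\mid\mathcal{W}\leq c\}.
\end{equation*}
The state and the input are recovered from $(\mathbf{X},t)$, one block at a time, by
\begin{equation}\label{eq:Phi}
x_{i}=L_{i}^{-1}\bigl(L_{i}(\eta_{i-1})+z_{i}\bigr),\qquad u=\eta_{n}+\varrho.
\end{equation}
We write $(x,u,t)=\Phi(\mathbf{X},t)$. The $i$th step is possible whenever $\eta_{i-1}\in\mathbb{X}_{i}(t)$, and it returns $x_{i}\in\mathbb{X}_{i}(t)$. As a composition of continuous maps, $\Phi$ is continuous where it is defined.

Following \cite{source}, a level $c>0$ is \emph{APC-compatible}, with margin $\sigma_{\eta}\in(0,1)$ and command bound $\xi>0$, if there is a compact set $\mathbb{K}_{c}\subset\bigcap_{t\geq0}\mathbb{U}(t)$ such that, for all $\mathbf{X}\in\Omega_{c}$ and $t\geq0$, the recursion \eqref{eq:Phi} yields
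\begin{equation}\label{eq:compat}
\begin{gathered}
\alpha_{i},\beta_{i}\geq\sigma_{\eta}\omega_{i}/2\quad(i=2,\ldots,n),\\
u\in\mathbb{K}_{c},\qquad\nrm{u_{c}}_{\infty}\leq\xi.
\end{gathered}
\end{equation}
The first line is the separation test of \cite{source}: each component of $\eta_{i-1}$ is within $1-\sigma_{\eta}$ half-widths of the centre of its envelope. Since \eqref{eq:compat} and Assumption~\ref{ass:ref} place every $\eta_{i-1}$ in $\mathbb{X}_{i}(t)$ and $u$ in $\mathbb{U}(t)$, a compatible level satisfies
\begin{equation}\label{eq:incl}
\Phi\bigl(\Omega_{c}\times[0,\infty)\bigr)\subset\mathcal{D}.
\end{equation}
The next statement is \cite[Th.~4]{source}, with $\mathcal{W}(0)=c$ also allowed.

\begin{theorem}[Exponential tracking with admissible states and input]\label{thm:main}
Let Assumptions~\ref{ass:model}--\ref{ass:act} hold, and let $c$ be APC-compatible with command bound $\xi$. Suppose that $(x(0),u(0),0)\in\mathcal{D}$ and $\mathcal{W}(0)\leq c$. Then the solution of \eqref{eq:plant}, \eqref{eq:apir}, \eqref{eq:eta}, and \eqref{eq:uc} exists on $[0,\infty)$. For all $t\geq0$, it satisfies $\mathbf{X}(t)\in\Omega_{c}$, $x_{i}(t)\in\mathbb{X}_{i}(t)$ for $i=1,\ldots,n$, $u(t)\in\mathbb{U}(t)$, and
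\begin{gather}
\dot{\mathcal{W}}=-\sum_{i=1}^{n}\mu_{i}k_{i}\nrm{z_{i}}^{2}-k_{n+1}\nrm{\varrho}^{2}\leq-2\vartheta\mathcal{W},\label{eq:W}\\
\nrm{x_{1}(t)-y_{d}(t)}_{\infty}\leq\frac{\bar{\omega}_{1}}{4}\sqrt{\frac{2\mathcal{W}(0)}{\mu_{1}}}\,e^{-\vartheta t},\label{eq:track}\\
\bar{\zeta}u_{\min}(t)\leq u(t)\leq\bar{s}u_{\max}(t),\label{eq:confine}
\end{gather}
where $\vartheta\coloneqq\min_{1\leq i\leq n+1}k_{i}$, $\bar{\omega}_{1}\coloneqq\sup_{t\geq0}\nrm{\omega_{1}(t)}_{\infty}$, and $\bar{s},\bar{\zeta}$ are given by \eqref{eq:bar}. The closed-loop signals $x$, $u$, $u_{c}$, $\eta_{i}$, $\varphi_{i}$, $z_{i}$, $\varrho$, $\dot{x}$, and $\dot{u}$ are bounded.
\end{theorem}

\begin{proof}
\textit{Step 1 (Decay):} Let $[0,T)$ be the maximal interval of the solution. Inserting $x_{i+1}=\eta_{i}+\varphi_{i+1}$ and \eqref{eq:eta} into \eqref{eq:zdot}, and \eqref{eq:uc} into \eqref{eq:apir}, gives
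\begin{equation}\label{eq:loop}
\begin{aligned}
\dot{z}_{i}&=-k_{i}z_{i}-\mu_{i}^{-1}R_{i}\chi_{i-1}+Q_{i}G_{i}\varphi_{i+1},\\
\dot{\varrho}&=-k_{n+1}\varrho-\chi_{n}.
\end{aligned}
\end{equation}
Since $R_{i}z_{i}=\varphi_{i}$, we have
\begin{equation*}
\mu_{i}z_{i}^{\top}\dot{z}_{i}=-\mu_{i}k_{i}\nrm{z_{i}}^{2}-\chi_{i-1}^{\top}\varphi_{i}+\chi_{i}^{\top}\varphi_{i+1}.
\end{equation*}
The cross terms telescope to $\chi_{n}^{\top}\varrho$, which is cancelled on adding $\varrho^{\top}\dot{\varrho}$. This proves \eqref{eq:W} on $[0,T)$. Hence $\mathcal{W}(t)\leq\mathcal{W}(0)e^{-2\vartheta t}$, so $\mathbf{X}(t)\in\Omega_{c}$. The bound \eqref{eq:track} follows because $\nrm{\varphi_{1}}_{\infty}\leq\bar{\omega}_{1}\nrm{z_{1}}/4$ by \eqref{eq:kappa} and $\mu_{1}\nrm{z_{1}}^{2}\leq2\mathcal{W}$.

\textit{Step 2 (Existence and constraints):} If $T$ were finite, the graph of the solution would lie in $\Phi(\Omega_{c}\times[0,T])$. This is a continuous image of a compact set, and it is contained in $\mathcal{D}$ by \eqref{eq:incl}, contrary to the extension theorem. Thus $T=\infty$. The state and input constraints hold because they hold at every point of $\mathcal{D}$.

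\textit{Step 3 (Bounded signals):} The envelopes bound $x_{i}$ and $\eta_{i-1}$, and hence $\varphi_{i}$. The set $\Omega_{c}$ bounds $z_{i}$ and $\varrho$, and \eqref{eq:compat} bounds $u$ and $u_{c}$. It follows that $\eta_{n}=u-\varrho$ and the right sides of \eqref{eq:plant} and \eqref{eq:apir} are bounded.

\textit{Step 4 (Input margin):} Let $(b,\theta,K)$ be either $(u_{\max,l},\bar{s},K_{\max})$ or $(u_{\min,l},\bar{\zeta},K_{\min})$, and put $v\coloneqq u_{l}/b$, so that $v(0)\leq\theta$. Whenever $v=\theta$, the signs of $u_{l}$ and $b$ agree, and \eqref{eq:apir}, \eqref{eq:compat}, and Assumption~\ref{ass:act} give
\begin{align*}
\dot{v}&=\frac{p_{1}u_{c,l}}{b}(1-\theta^{\gamma})-\Bigl(p_{1}p_{2}+\frac{\dot{b}}{b}\Bigr)\theta\\
&\leq K(1-\theta^{\gamma})-\varepsilon_{0}\theta.
\end{align*}
The last expression decreases in $\theta$, so it is negative by \eqref{eq:star} and \eqref{eq:bar}. Therefore $v$ never exceeds $\theta$, which is \eqref{eq:confine}.
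\end{proof}

\begin{remark}\label{rem:weak}
Steps~1 and~2 use compatibility only through \eqref{eq:incl}. Consequently, under Assumptions~\ref{ass:model}--\ref{ass:env}, global existence, both constraints, \eqref{eq:W}, and \eqref{eq:track} hold for any continuous bounds $u_{\min}<0<u_{\max}$, provided that $\Phi$ is defined on $\Omega_{c}\times[0,\infty)$ and satisfies \eqref{eq:incl}. The command bound enters only in Steps~3 and~4, and the contraction rate only in Step~4.
\end{remark}

\subsection{Envelope Widths and Internal Coefficients}
The statement in \cite{source} does not enumerate the closed-loop signals, and one may wish to count among them the coefficients inside \eqref{eq:eta} and \eqref{eq:uc}. By \eqref{eq:slope}, $Q_{i}$ can be bounded only if $\omega_{i}$ stays away from zero, which is not assumed for $i\geq2$. We now show that compatibility forces this, so that the theorem also holds in the wider sense. The reason is that an envelope must contain two solutions that leave the same state with different inputs. The estimate is a Taylor argument of the kind used for Landau's inequality \cite{landau}.

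\begin{proposition}[Compatible envelopes do not collapse]\label{prop:width}
Under the hypotheses of Theorem~\ref{thm:main}, $\inf_{t\geq0}\omega_{i,l}(t)>0$ for all $i$ and $l$. Moreover, $Q_{i}$, $Q_{i}^{-1}$, $R_{i}$, $\chi_{i}$, $\psi_{i}$, $\dot{\eta}_{i}$, and $\mathcal{G}^{-1}$ are bounded along the solution.
\end{proposition}

\begin{proof}
Fix $i$ and $l$, and let $\nu\coloneqq n+1-i$. By repeated differentiation of \eqref{eq:plant}, the derivatives $x_{i}^{(j)}$ with $j<\nu$ depend on $x$ alone, while $x_{i}^{(\nu)}=h(x)+H(x)u$ with $h$ smooth and $H\coloneqq G_{i}\cdots G_{n}$. Every row of $H$ has norm at least $g\coloneqq\underline{g}_{i}\cdots\underline{g}_{n}$. Steps~1--3 apply from any initial time $t_{0}\geq0$ and any point of $\Omega_{c}$, with the same bounds on $x$, $u$, $\dot{x}$, and $\dot{u}$. Hence one constant $M$ bounds $\nrm{x_{i}^{(\nu+1)}}_{\infty}$ along all these solutions.

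Start two of them at time $t_{0}$ with $z_{1}=\cdots=z_{n}=0$, so that they share $x(t_{0})$. For the first, take $\varrho$ of norm $\sqrt{2c}$ in the direction of the $l$th row of $H(x(t_{0}))$. For the second, take $\varrho=0$. The difference $d$ of their components $x_{i,l}$ has $d^{(j)}(t_{0})=0$ for $j<\nu$ and $d^{(\nu)}(t_{0})\geq g\sqrt{2c}$. Both solutions stay in the envelope, so Taylor's formula gives, for $\tau>0$,
\begin{equation*}
\omega_{i,l}(t_{0}+\tau)>d(t_{0}+\tau)\geq\frac{\tau^{\nu}}{\nu!}\Bigl(g\sqrt{2c}-\frac{2M\tau}{\nu+1}\Bigr).
\end{equation*}
Fix $\tau$ so small that the right side is positive. Since $t_{0}$ is arbitrary, this bounds $\omega_{i,l}$ away from zero on $[\tau,\infty)$, and continuity does so on $[0,\tau]$.

By \eqref{eq:compat} and Assumption~\ref{ass:ref}, $\alpha_{i}$ and $\beta_{i}$ are now bounded away from zero. Thus $L_{i}(x_{i})=z_{i}+\ln(\alpha_{i}/\beta_{i})$ is bounded, and $x_{i}$ keeps a uniform distance from the boundary of $\mathbb{X}_{i}(t)$. This bounds $Q_{i}$, $\chi_{i}$, and $\frac{d}{dt}L_{i}(x_{i})$, and then \eqref{eq:loop} bounds $\dot{z}_{i}$ and $\dot{\varrho}$. Differentiating $\eta_{i-1}=L_{i}^{-1}(L_{i}(x_{i})-z_{i})$ and $\eta_{n}=u-\varrho$ bounds every $\dot{\eta}_{i}$, and hence $\psi_{i}=\dot{z}_{i}-Q_{i}\dot{\varphi}_{i}$. Finally, \eqref{eq:slope}, \eqref{eq:kappa}, and \eqref{eq:confine} bound $Q_{i}^{-1}$, $R_{i}$, and $\mathcal{G}^{-1}$, respectively.
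\end{proof}

\section{Comparison with the Original Argument}\label{sec:compare}
The controller is unchanged, so we refer to \cite{source} for simulations and compare the two proofs in Table~\ref{tab:compare}.

\begin{table}[!ht]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\footnotesize
\begin{tabular}{p{0.2\linewidth}p{0.37\linewidth}p{0.27\linewidth}}
\toprule
Claim & Proof in \cite{source} & Present proof\\
\midrule
Existence and constraints & Exit time and margins for $\eta_{i}$, $x_{i}$, and $u$, using Theorem~1 and Proposition~3 there & Compactness of $\Phi(\Omega_{c}\times[0,T])$\\[2pt]
Smoothness of $\kappa_{i}$, tracking constant & Removable singularity in Lemma~1 there, and a separate integration & Formula \eqref{eq:kappa}\\[2pt]
Identity \eqref{eq:W} & Nested Lyapunov functions & One telescoping sum\\[2pt]
Margin \eqref{eq:confine} & Separate theorem, needed for existence & One sign check, after existence\\[2pt]
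Lower bound on the widths & Used without proof & Proved, and used only for the coefficients\\
\bottomrule
\end{tabular}
\end{table}

The computations in the third and fourth rows are those of \cite{source} in condensed form. The main change is in the first row. In \cite{source}, compatibility bounds the command, the APIR theorem turns this into a margin for the input, and that margin allows the solution to be continued. However, compatibility already places the input in $\mathbb{U}(t)$ on the whole of $\Omega_{c}$, and on a finite horizon compactness supplies every margin that continuation needs.

\section{Conclusions}\label{sec:conclusions}
This paper reproved the time-varying APC tracking theorem of \cite{source} under its original assumptions and with its original constants. The Lyapunov identity keeps the errors in a compatible sublevel set, and the image of that set over any finite horizon is a compact set of admissible states and inputs. This gives global existence and both constraints at once. Compatibility was also shown to keep the envelope widths away from zero, so the internal coefficients of the controller are bounded without a further assumption.

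\begin{thebibliography}{99}
\bibitem{teel}
A.~R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Syst. Control Lett.}, vol.~18, no.~3, pp.~165--171, 1992.

\bibitem{aw}
S.~Tarbouriech and M.~Turner, ``Anti-windup design: An overview of some recent advances and open problems,'' \emph{IET Control Theory Appl.}, vol.~3, no.~1, pp.~1--19, 2009.

\bibitem{tee}
K.~P. Tee, S.~S. Ge, and E.~H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol.~45, no.~4, pp.~918--927, 2009.

\bibitem{rayabagi}
S.~T. Rayabagi, S.~R. Kumar, D.~Pal, and D.~Mukherjee, ``On unified asymmetric barrier Lyapunov functions,'' arXiv:2609.19886, 2026.

\bibitem{likrstic}
Z.-H. Li and M.~Krsti\'c, ``Maximizing regions of attraction via backstepping and CLFs with singularities,'' \emph{Syst. Control Lett.}, vol.~30, no.~4, pp.~195--207, 1997.

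\bibitem{zhao}
K.~Zhao and Y.~Song, ``Removing the feasibility conditions imposed on tracking control designs for state-constrained strict-feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~3, pp.~1265--1272, 2019.

\bibitem{funnel}
A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.

\bibitem{ppc}
C.~P. Bechlioulis and G.~A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, pp.~2090--2099, 2008.

\bibitem{liang}
R.~Liang and M.~Hassanalian, ``Unified constraint-embedded dynamic inversion for multi-envelope trajectory tracking of unmanned airships,'' arXiv:2612.04255, 2026.

\bibitem{apc0}
Preprint introducing APC for a fixed actuator set, arXiv:2608.15375, 2026, cited here as described in \cite{source}.

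\bibitem{source}
S.~Kumar, L.~Gopikannan, S.~R. Kumar, and A.~Sinha, ``Admissibility-preserving control for block strict-feedback systems under time-varying asymmetric actuator and state constraints,'' arXiv:2611.17397, Nov. 2026.

\bibitem{kkk}
M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c, \emph{Nonlinear and Adaptive Control Design}. New York: Wiley, 1995.

\bibitem{hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd~ed. Philadelphia: SIAM, 2002.

\bibitem{landau}
E.~Landau, ``Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen,'' \emph{Proc. London Math. Soc.}, ser.~2, vol.~13, pp.~43--49, 1913.
\end{thebibliography}

\end{document}
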